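# The cost of improving on principal component analysis with a black-box prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monasson and Villamaina proposed to estimate a principal component by building a pool of candidates from all the empirical eigenvectors and letting a prior choose among them. We determine how far this idea can be improved when the prior is a black box, which can only be projected on or sampled in an external field. We work in the Gaussian spiked covariance model, with $N$ variables, $N/r$ observations ($r<1$) and a known signal eigenvalue $\gamma$. For a prior made of $e^{hN}$ random points, we find the exact exponential number of calls to the prior that recovery requires. It is given by reverse water-filling of the eigenvector overlaps, and it is attained by a thresholded version of their pool. With a smaller exponent, no adaptive algorithm improves on the top eigenvector. Below the spectral threshold $\gamma_c$, the worst prior with $M$ points, $\log N\ll\log M\ll N$, requires $M^{(\gamma_c-\gamma)^2/(r\gamma)+o(1)}$ calls. We also show that the exact ground state of their spin-glass Hamiltonian has no second transition in $1<\gamma<\gamma_c$.

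## Introduction

Principal component analysis (PCA) is the usual first step in the study of correlated data. It is unreliable when there are about as many variables as observations, because a weak component then leaves no macroscopic trace in the top empirical eigenvector [3–5]. Such a component still biases the other eigenvectors slightly [1,6], and it can often be found if something is known about it in advance [7].

Monasson and Villamaina [1] proposed a method in which the data and the prior have separate roles. All the empirical eigenvectors are combined, with weights from random matrix theory and free signs, into a pool of $2^{N-1}$ candidates. The pool is then searched for the candidate that the prior scores highest. For a prior favouring localized vectors, their simulations improve on PCA and suggest a second transition below the spectral one. They ask how efficient the procedure is for other priors, and [2] asks how hard recovery is computationally. Here we find the limit of all procedures that use the prior as a black box.

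We observe $T$ independent centered Gaussian vectors in $\mathbb R^N$ with covariance $C=\mathrm{Id}+\theta\,\xi\xi^\top$, where $|\xi|=1$. The signal eigenvalue $\gamma=1+\theta>1$ and the ratio $r=N/T\in(0,1)$ are fixed as $N\to\infty$. The empirical covariance $\hat C$ has eigenvalues $\Lambda=(\lambda_1\ge\dots\ge\lambda_N)$. Its eigenvectors $u_m$, given independent random signs, are the columns of $U$, and the overlaps are $w_m=u_m\cdot\xi$. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

The prior knowledge is a compact set $\mathcal X$ of unit vectors containing $\xi$. An algorithm knows the data, $\gamma$ and the size parameters of $\mathcal X$, has unlimited computing power, and outputs a unit vector $\xi^*$. It learns about $\mathcal X$ only through *calls*, in which it submits a vector $y\in\mathbb R^N$ that may depend on all earlier answers.

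- A *projection* returns a maximizer of $x\cdot y$ over $\mathcal X$. For finite $\mathcal X$, ties are broken uniformly at random.
- A *sampling call*, for finite $\mathcal X$, returns $x\in\mathcal X$ with probability proportional to $e^{x\cdot y}$.

This class contains annealing over any pool with the score $\max_{x\in\mathcal X}x\cdot y$, and projected power iterations. Averages of sampling calls approximate the Bayes denoiser. Up to a polynomial factor, the class therefore also contains message-passing and diffusion schemes that tolerate inverse-polynomial errors in that denoiser.

The closest earlier algorithm is that of Asteris et al. [8], who project random vectors from a low-dimensional principal subspace and keep the best result. Projected power iterations are known to succeed from a start correlated with $\xi$ [9,10], and Liu et al. [10] leave open how to find such a start for generative priors. Our results give its worst-case cost in projections. Existing lower bounds concern other resources: products with the matrix [11], a bounded number of first-order iterations [12], low-degree polynomials [13], or posterior sampling under cryptographic assumptions [14]. The bounds below are unconditional, allow exponentially many adaptive steps, and are sharp in the exponent.

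## The spiked covariance model

The spectral distribution of $\hat C$ converges to the Marchenko–Pastur law

$$d\rho(\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi r\lambda}\,d\lambda,\qquad \lambda_\pm=(1\pm\sqrt r)^2 .$$

Put $\gamma_c=1+\sqrt r$, $\beta=\theta/(r\gamma)$ and $\hat\gamma=\gamma+1/\beta$. Then $\hat\gamma\ge\lambda_+$, with equality only at $\gamma_c$. It is known [4,5] that $\lambda_1\to\lambda_+$ for $\gamma\le\gamma_c$, that $\lambda_1\to\hat\gamma$ otherwise, and that

$$w_1^2\to\omega=\frac{(\theta^2-r)_+}{\theta(\theta+r)} .$$

The overlap profile used in [1], and its sum rule, are

$$W^2(\lambda)=\frac1{\beta(\hat\gamma-\lambda)},\qquad \int W^2d\rho=1-\omega. \tag{1}$$

Two entropies will play a role:

$$h_0=-\tfrac12\log(1-\omega),\qquad I=-\tfrac12\int\log W^2\,d\rho=h_0+\frac{t-\log(1+t)}{2r}, \tag{2}$$

where $t=\min(\theta,r/\theta)$. In particular $h_0<I$. The integrals in (1) and (2) follow from the Stieltjes transform of $\rho$, which equals $t/(r(1+t))$ at the point $(1+t)(1+r/t)$ for $0<t\le\sqrt r$, and from its primitive.

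The likelihood of the data, relative to the case $\gamma=1$, is $\gamma^{-T/2}\exp(N\beta\,\xi^\top\hat C\xi/2)$. For $\gamma=1$, the matrix $U$ is Haar distributed and independent of $\Lambda$. Hence, given $\Lambda$, the vector $w$ has density

$$p(w)\propto\exp\Big(\frac{N\beta}2\sum_m\lambda_mw_m^2\Big) \tag{3}$$

with respect to the uniform law on the sphere. Given $\Lambda$ and $w$, the matrix $U$ maps $w^\perp$ onto $\xi^\perp$ by a uniformly distributed isometry. If $\xi$ is itself uniform, then (3) is also the law of $w$ given all the data.

In [1] the overlaps are treated as independent Gaussians. We need a quantitative version of this. Let $\zeta>\lambda_1$ be the unique number for which

$$v_m=\frac1{N\beta(\zeta-\lambda_m)}\quad\text{satisfy}\quad\sum_mv_m=1 .$$

Given $\Lambda$, let $G$ have independent entries $G_m\sim\mathcal N(0,v_m)$.

**Lemma 1.** *There is a scalar $s>0$, depending on $\Lambda$, $w$ and independent randomness, such that $s\to1$ and, for large $N$ and every Borel set $A$,*

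$$\mathbb P(sw\in A\mid\Lambda)\le N^3\,\mathbb P(G\in A\mid\Lambda).$$

*Moreover $\zeta\to\hat\gamma$, the empirical law of the $Nv_m$ converges to the law of $W^2$ under $\rho$, and $N^{-1}\log p(w)\to I$.*

The proof is in the Appendix.

## Cost of inference with prior knowledge

The *random prior* of size $M$ consists of $M$ independent uniform unit vectors, one of which, chosen uniformly, is $\xi$. For $h>h_0$, define a level $d$ and a rate $R(h)$ by

$$\int\min(W^2,d)\,d\rho=e^{-2h},\qquad R(h)=\frac12\int\log_+\frac{W^2}{d}\,d\rho, \tag{4}$$

where $\log_+=\max(\log,0)$. By (1), $d$ is unique, and $R$ is continuous and positive. This is the reverse water-filling formula of rate-distortion theory [15].

**Theorem 1.** *Let $\gamma>1$ and $0<\varepsilon<1$. Take the random prior with $N^{-1}\log M\to h>0$.*

*(a) If $h<h_0$, two projections recover $\xi$ exactly w.h.p.*

*(b) If $h_0<h<I$, then $e^{(1+\varepsilon)NR(h)}$ non-adaptive projections recover $\xi$ exactly w.h.p. Every algorithm that makes at most $e^{(1-\varepsilon)NR(h)}$ calls satisfies*

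$$\mathbb E(\xi^*\cdot\xi)^2\le\omega+o(1). \tag{5}$$

*(c) If $h>I$, every estimator satisfies (5), even when $\mathcal X$ is known.*

The right side of (5) is the performance of PCA. Part (b) is the main statement: the prior is useless below the exponent $R(h)$ and gives exact recovery above it. Parts (a) and (c) are standard random-coding arguments, included to complete the picture.

For priors of smaller entropy the upper bound holds for every set. The Gaussian width of $\mathcal X$ is $\mathbb E\max_{x\in\mathcal X}g\cdot x$, with $g$ a standard Gaussian vector. A set of at most $e^H$ unit vectors has width at most $\sqrt{2H}$.

**Theorem 2.** *Let $0<\varepsilon<1$ and $H=o(N)$. Suppose that one of the following two cases holds, and define $\mathcal E$ accordingly:*

$$\begin{aligned}&1<\gamma<\gamma_c,\quad H/\log N\to\infty:&&\mathcal E=\frac{(\gamma_c-\gamma)^2}{r\gamma}\,H;\\&\gamma=\gamma_c,\quad H\ge N^{2/3+a}\text{ for a fixed }a>0:&&\mathcal E=\frac{3\pi^2\gamma_c}4\,\frac{H^3}{N^2}.\end{aligned}$$

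*(a) There is an algorithm using at most $e^{(1+\varepsilon)\mathcal E}$ projections for which $(\xi^*\cdot\xi)^2\to1$, for every compact $\mathcal X$ of Gaussian width at most $\sqrt{2H}$ and every $\xi\in\mathcal X$.*

*(b) For the random prior of size $\lfloor e^H\rfloor$, every algorithm that makes at most $e^{(1-\varepsilon)\mathcal E}$ calls has $\mathbb E(\xi^*\cdot\xi)^2\to0$.*

The exponent $\kappa=(\gamma_c-\gamma)^2/(r\gamma)$ decreases from $1$ at $\gamma=1$, which is exhaustive search, to $0$ at $\gamma_c$. At the point $r=1/2$, $\gamma=0.83\,\gamma_c$ singled out in [1], it is about $0.12$. The same exponent governs the generative priors of [10].

**Corollary.** *Let $1<\gamma<\gamma_c$, $0<\varepsilon<1$, $L\to\infty$ and $\log N\ll k\log L\ll N$. Let $\mathcal X$ be the range of an $L$-Lipschitz map from the unit ball of $\mathbb R^k$ to the sphere. Suppose it is accessible only through projections, which return the lexicographically largest maximizer. Then $L^{(1+\varepsilon)\kappa k}$ projections suffice to obtain $(\xi^*\cdot\xi)^2\to1$. For every algorithm using at most $L^{(1-\varepsilon)\kappa k}$ projections, there are such maps and vectors $\xi\in\mathcal X$ with $\mathbb E(\xi^*\cdot\xi)^2\to0$.*

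## Water-filling of the overlaps

We treat three regimes together. The *extensive* regime has $H/N\to h>h_0$ and $\mathcal E=NR(h)$; in Theorem 1 we take $H=\log M$. The *subcritical* and *critical* regimes are the two cases of Theorem 2. In all three, $H=O(N)$ and $\mathcal E\gg\log N$.

For real $j\ge0$ put $B_j=1-e^{-2j/N}$. If $x$ is uniform on the sphere and $z$ is a unit vector, then

$$\frac{e^{-j}}{2N}\le\mathbb P\big(x\cdot z\ge\sqrt{B_j}\big)\le e^{-j(1-1/N)}. \tag{6}$$

Indeed, $u=x\cdot z$ has density $c_N(1-u^2)^{(N-3)/2}$ with $c_N\ge1/2$. Insert a factor $u$ for the lower bound, and substitute $u^2=B_j+(1-B_j)y^2$ for the upper bound. By concavity of $j\mapsto B_j$ we also have

$$B_{j+\alpha H}-B_j\ge\alpha\,e^{-4H/N}B_H\qquad(0\le j\le2H,\ 0<\alpha<1). \tag{7}$$

For $0<B<1$, define $\delta=\delta(B)$ by $\sum_m(v_m-\delta)_+=B$, and set

$$R_N(B)=\frac12\sum_m\log_+\frac{v_m}\delta,\qquad S_B(G)=\sum_m\Big(1-\frac\delta{v_m}\Big)_+G_m^2 .$$

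Differentiation gives $R_N'(B)=1/(2\delta)$. Since $\delta$ decreases from $v_1$ as $B$ increases from $0$,

$$\frac B{2v_1}\le R_N(B)\le\frac B{2\delta}. \tag{8}$$

Put $\ell(j)=R_N(B_j)$ for $j>0$ and $\ell(j)=0$ for $j\le0$. Since $1-B=\sum_m\min(v_m,\delta)\le N\delta$, the function $\ell$ is nondecreasing and $1$-Lipschitz.

**Lemma 2.** *The following hold in each of the three regimes.*

*(i) $\ell(H)/\mathcal E\to1$.*

*(ii) Fix $\alpha,\eta>0$, and call $B$ admissible if $B\le B_{2H}$ and $R_N(B)\ge\alpha\mathcal E$. In any deterministic list of $O(N)$ values of $B$, w.h.p. all the admissible ones satisfy $|S_B(sw)-B|\le\eta B_H$.*

The proof is in the Appendix. Applying (i) to $cH$ shows that $\ell(cH)/\mathcal E$ has a limit for fixed $c$ near $1$, and that this limit tends to $1$ as $c\to1$.

Both directions of the theorems come from one function,

$$\imath(G,c)=R_N(B)+\frac{2\,G\cdot c-|c|^2-S_B(G)}{2\delta},\qquad c\in\mathbb R^N. \tag{9}$$

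Its use follows the tilted-information method of lossy source coding [16]; the link between rate-distortion theory and guessing appears in [17]. In $e^{\imath(G,c)}$, a coordinate with $v_m>\delta$ contributes the ratio of the densities of $\mathcal N(c_m,\delta)$ and $\mathcal N(0,v_m)$ at $G_m$. Any other coordinate contributes a factor of mean $\exp(c_m^2(v_m-\delta)/(2\delta^2))\le1$. Therefore

$$\mathbb E\big[e^{\imath(G,c)}\mid\Lambda\big]\le1\quad\text{for every }c. \tag{10}$$

The first consequence is that no direction is too likely to be aligned with the component.

**Lemma 3.** *Fix $0<\alpha<1/2$. There is an event $\mathcal G$, determined by $(\Lambda,w,s)$ and holding w.h.p., such that for every unit vector $z$ and every integer $1\le j\le H$,*

$$\mathbb P\big(\mathcal G,\ z\cdot w\ge\sqrt{B_j}\mid\Lambda\big)\le N^3\exp\big(\alpha\mathcal E-\ell(j-\alpha H)\big).$$

*Proof.* The bound is trivial unless $\ell(j-\alpha H)\ge\alpha\mathcal E$. For each such $j$ put $B=B_{j-\alpha H}$, which is admissible, and $\bar B=(B+B_j)/2$. Let $\mathcal G$ be the event that $S_B(sw)\le\bar B\le s^2B_j$ for all these $j$. It holds w.h.p. by (7) and Lemmas 1 and 2.

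On $\mathcal G$, the inequality $z\cdot w\ge\sqrt{B_j}$ implies $\imath(sw,\sqrt{\bar B}\,z)\ge R_N(B)$. By Lemma 1, (10) and Markov's inequality, this has probability at most $N^3e^{-R_N(B)}$. ∎

The second consequence is that the bound is attained by a pool of independent candidates

$$y=\sum_m\sigma_m\sqrt{(v_m-\delta)_+}\;u_m,\qquad\sigma_m\sim\mathcal N(0,1)\text{ independent}. \tag{11}$$

For $\delta=0$ this is essentially the Gaussian ansatz of [1]. The optimal pool subtracts a common level from all the variances and drops the modes that lie below it.

**Lemma 4.** *Fix $0<\alpha<1/2$ and take $B=B_{(1+2\alpha)H}$. Draw $Q$ candidates (11), where $Q\ge\exp(R_N(B)+\alpha\mathcal E)$ w.h.p. Then w.h.p. one of them satisfies $y\cdot\xi/|y|\ge\sqrt{B_{(1+\alpha)H}}$.*

*Proof.* Condition on $\Lambda$ and write $R_N=R_N(B)$, which is w.h.p. of order $\mathcal E$. A candidate has coordinates $c=U^\top y$, with $c_m\sim\mathcal N(0,(v_m-\delta)_+)$. Consider the auxiliary joint law in which $G-c$ is independent of $c$ and has independent $\mathcal N(0,\min(v_m,\delta))$ entries. Its density with respect to the product of its marginals is $e^{\imath(G,c)}$. Under this joint law,

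$$\imath-R_N=\frac12\sum_{v_m>\delta}\Big(\frac{G_m^2}{v_m}-\frac{(G_m-c_m)^2}\delta\Big)\overset{\text{law}}=\sum_{v_m>\delta}\sqrt{1-\delta/v_m}\;g_mg_m',$$

where $g_m,g_m'$ are independent standard Gaussians. To see this, factor each difference of squares. The squared coefficients sum to at most $2R_N$, so $\mathbb Ee^{u(\imath-R_N)}\le e^{2u^2R_N}$ for $|u|\le1/2$. For fixed $0<\eta<1$, the event $\mathcal T=\{|\imath-R_N|\le\eta R_N\}$ thus fails with probability at most $2e^{-\eta^2R_N/8}$.

Call $G$ good if $\mathcal T$ has conditional probability at least $1/2$ given $G$. The bad set has Gaussian measure at most $4e^{-\eta^2R_N/8}=o(N^{-3})$. By Lemma 1, $sw$ is good w.h.p. For good $G$, a change of measure shows that an *independent* $c$ satisfies $\mathcal T$ with probability at least $\frac12e^{-(1+\eta)R_N}$. If $\eta$ is small, w.h.p. some candidate therefore satisfies $\mathcal T$ with $G=sw$.

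For that candidate, (8), (9) and Lemma 2(ii) give

$$\frac{(G\cdot c)^2}{|c|^2}\ge2\,G\cdot c-|c|^2=S_B(G)+2\delta(\imath-R_N)\ge(1-2\eta)B .$$

In particular $G\cdot c>0$. Since $s\to1$, the claim follows from (7) when $\eta$ is small enough. ∎

## Lower bounds for adaptive algorithms

We prove the lower bounds in Theorems 1(b) and 2(b). Write $\mathcal X=\{\xi\}\cup\mathcal X'$. Then $\xi$ is uniform, and $\mathcal X'$ consists of $n=M-1\ge e^H/2$ uniform points independent of $\xi$ and of the data.

**The blind run.** Run the algorithm on the true data, but let $\mathcal X'$ answer the calls. Denote the submitted vectors by $y_1,\dots,y_Q$. Given the data, $\mathcal X'$ and this entire blind run, $w$ still has density (3).

The matrix $\mathbb E[ww^\top\mid\Lambda]$ is diagonal, and its largest entry is the first. The latter follows by symmetrizing $\int(w_1^2-w_m^2)\,p$ under the exchange of $w_1$ and $w_m$, which leaves a nonnegative integrand. The output of the blind run therefore has mean squared overlap at most $\mathbb Ew_1^2=\omega+o(1)$. It remains to show that the true run agrees with the blind run w.h.p.

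For both kinds of call, the true answer, conditioned on not being $\xi$, has the law of the answer given by $\mathcal X'$. Let $P_i$ be the probability that the $i$-th call of the blind run would return $\xi$ if made to $\mathcal X$. The runs can be coupled so that, given $\xi$, $\mathcal X'$ and the blind run, they differ with probability at most $\sum_iP_i$. A point at least as aligned with $y_i$ as $\xi$ is at least as likely to be returned. Hence

$$P_i\le\frac1{1+\#\{x\in\mathcal X':x\cdot y_i\ge\xi\cdot y_i\}}. \tag{12}$$

**Counting competitors.** Let $\mu$ be the uniform law on the sphere and $\mu_n$ the empirical law of $\mathcal X'$. Half-spaces have Vapnik–Chervonenkis dimension $N+1$, so the relative deviation inequality [18] gives

$$\mathbb P\Big(\sup_{\text{caps }A}\frac{\mu(A)-\mu_n(A)}{\sqrt{\mu(A)}}>\tau\Big)\le4(2n+1)^{N+1}e^{-n\tau^2/4}.$$

Take $n\tau^2=N^3$. Since $\log n=O(N)$, w.h.p.

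$$\text{every cap with }n\mu(A)\ge4N^3\text{ contains at least }n\mu(A)/2\text{ points of }\mathcal X'. \tag{13}$$

This holds in all directions at once, so it also covers those chosen adaptively.

Assume (13). Then (12) is at most $4N^3/(n\mu(A))$, where $A$ is the cap appearing in it. Let $z_i=y_i/|y_i|$, with $z_i$ arbitrary if $y_i=0$. By (6), $z_i\cdot\xi\le\sqrt{B_j}$ implies $P_i\le16N^4e^{j-H}$. Together with $P_i\le1$ this gives

$$P_i\le16eN^4\Big(e^{-H}+\sum_{1\le j\le H}e^{j-H}\,\mathbf 1\{z_i\cdot\xi\ge\sqrt{B_j}\}\Big).$$

Now apply Lemma 3 to $U^\top z_i$, conditionally on the data, $\mathcal X'$ and the blind run. Since $\ell$ is $1$-Lipschitz,

$$H-j+\ell(j-\alpha H)\ge\ell((1-\alpha)H)\qquad(0\le j\le H).$$

For large $N$, the conditional mean of $\mathbf 1_{\mathcal G}\sum_iP_i$ is therefore at most

$$Q\,N^9\exp\big(\alpha\mathcal E-\ell((1-\alpha)H)\big).$$

If $Q\le e^{(1-\varepsilon)\mathcal E}$ and $\alpha$ is small, this tends to zero by Lemma 2(i). The two runs agree w.h.p., which proves both lower bounds. ∎

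**Proof of Theorem 1(c).** This is the soft-covering argument [19]. Put $\tilde p(x)=p(U^\top x)$. Given the data and $\mathcal X$, the posterior weights are proportional to $\tilde p(x)$. Choose $I<h'<h$ and let $A=\{\tilde p\le e^{Nh'}\}$. By Lemma 1, $\mathbb P(\xi\notin A)\to0$.

For $f(x)=1$, and for $f(x)=xx^\top$ in Frobenius norm, we claim that

$$\frac1M\sum_{x\in\mathcal X}\tilde p(x)f(x)-\int\tilde pf\,d\mu\to0 .$$

The term $x=\xi$ is w.h.p. at most $e^{Nh'}/M$. Outside $A$, the remaining terms and the integral each have mean norm at most $\mathbb P(\xi\notin A)$. Inside $A$, the normalized sum has conditional variance at most $e^{Nh'}/M$. This proves the claim. Knowing $\mathcal X$ thus changes the posterior mean of $\xi\xi^\top$ by $o(1)$, and (5) follows. ∎

## Inference with the thresholded pool

Choose $\alpha$ so small that Lemma 4 applies with $Q=\lfloor e^{(1+\varepsilon)\mathcal E}/2\rfloor$. Let $z$ be the normalized candidate best aligned with $\xi$.

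**Recovery in Theorem 1.** Project every candidate, and output the answer $x$ with the largest value of $x^\top\hat Cx$. The vector $z$ is independent of $\mathcal X'$. By (6) and a union bound, w.h.p. no point of $\mathcal X'$ has overlap $\sqrt{B_{(1+\alpha)H}}$ or more with $z$. The projection of $z$ is then $\xi$.

For a uniform $x$, Markov's inequality bounds the conditional probability of $\tilde p(x)\ge\tilde p(\xi)$ by $1/\tilde p(\xi)=e^{-NI+o(N)}$. Since $h<I$, w.h.p. $\xi$ is the unique maximizer of $x^\top\hat Cx$ on $\mathcal X$, so it is selected. This completes (b). For (a), use the two candidates $\pm u_1$ and the fact that $w_1^2\to\omega>1-e^{-2h}$. ∎

**Proof of Theorem 2(a).** Project every candidate. For each answer $x$, also project $(\hat C-\mathrm{Id})x$; this is the power step of [9,10]. Output the answer with the largest value of $x^\top\hat Cx$. Ties in the projections may be broken in any way.

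Write $z=b\,\xi+\sqrt{1-b^2}\,e$ with $e\perp\xi$. The vector $U^\top z$ depends only on $\Lambda$, $w$ and the variables $\sigma_m$. By the remark after (3), $e$ is therefore uniform on the unit sphere of $\xi^\perp$. Represent it as a normalized projection of a standard Gaussian vector. The width assumption and Gaussian concentration then give

$$\max_{x\in\mathcal X}e\cdot x\le(1+o(1))\sqrt{2H/N}.$$

Lemma 4 gives $b\ge(1-o(1))\sqrt{2(1+\alpha)H/N}$. The projection $x$ of $z$ satisfies $x\cdot z\ge\xi\cdot z=b$, and so

$$x\cdot\xi\ge1-(1+\alpha)^{-1/2}-o(1). \tag{14}$$

Next let $\Delta=\sup_{x_1,x_2\in\mathcal X}|x_1^\top(\hat C-C)x_2|$. For a $T\times N$ standard Gaussian matrix $Z$ and a bounded set $K$, the matrix deviation inequality [20, Theorem 9.1.1] states that

$$\mathbb E\sup_{y\in K}\big||Zy|-\sqrt T\,|y|\big|\le\text{const}\cdot\mathbb E\sup_{y\in K}|g\cdot y| .$$

For $K=C^{1/2}(\mathcal X\pm\mathcal X)$ the right side is $O(\sqrt H)$. Polarization gives $\Delta\to0$.

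The projection $x'$ of $(\hat C-\mathrm{Id})x$ scores at least as well as $\xi$, so

$$\theta\,(x'\cdot\xi)(x\cdot\xi)\ge\theta\,(x\cdot\xi)-2\Delta .$$

By (14), $x'\cdot\xi\to1$. Finally, the selection rule gives $\theta(\xi^*\cdot\xi)^2\ge\theta(x'\cdot\xi)^2-2\Delta$. ∎

**Proof of the Corollary.** The range has a $u$-net of size $(3L/u)^k$ for each $0<u<1$. Dudley's chaining bound [20], started at a fixed scale $\eta$, shows that its width is at most $(1+O(\eta)+o(1))\sqrt{2k\log L}$. Theorem 2(a) gives the upper bound.

For the lower bound, take the random prior with $H=k\log(L/4\pi)$. Let $e_1$ be the first coordinate vector, and let $x^\perp$ be the normalized component of $x$ orthogonal to $e_1$. Replace each point $x$ by the half-circle

$$\{\cos\varphi\;e_1+\sin\varphi\;x^\perp:0\le\varphi\le\pi\},$$

which contains it. The unit ball of $\mathbb R^k$ contains $\lfloor e^H\rfloor$ disjoint balls of radius $\pi/L$. Map each onto one half-circle, with $\varphi=\pi-Lu$ at distance $u$ from its center, and map the rest to $e_1$. This map is $L$-Lipschitz.

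In the blind run, omit the half-circle of $\xi$. A call at a multiple of $e_1$ is unaffected. For any other $y$, (6) and (13) give a point $x\in\mathcal X'$ with $y^\perp\cdot x^\perp\ge y^\perp\cdot x\ge\sqrt{B_{(1-\alpha)H}}$. The answer can change only if $y^\perp\cdot\xi^\perp$ is at least this large. Since $\xi\cdot e_1\to0$, this requires $y^\perp\cdot\xi\ge\sqrt{B_j}$ with $j=\lfloor(1-2\alpha)H\rfloor$. For small $\alpha$, Lemma 3 and a union bound over the calls show that the two runs agree w.h.p. The mean squared overlap thus vanishes on average over the instances, and hence along some sequence of them. ∎

## Absence of a second transition for localized components

We return to the estimator of [1]. For $1<\gamma<\gamma_c$ its pool consists of the vectors

$$\xi(\sigma)=\sum_{m\ge2}\sigma_ma_mu_m,\qquad a_m=W(\lambda_m)/\sqrt N,\quad\sigma_m=\pm1,$$

whose norm tends to one. The ground state $\xi^{GS}$ maximizes the inverse participation ratio $\|\xi(\sigma)\|_4^4$. For $\xi=e_1$ and $r=1/2$, the simulations of [1] suggest that its overlap with $\xi$ vanishes below $0.83\,\gamma_c$. They suggest similar thresholds for the profiles $\xi_i\propto i^{-\mu}$.

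**Theorem 3.** *Let $1<\gamma<\gamma_c$. There is a constant $K_0=K_0(\gamma,r)$ such that, for every sequence of unit vectors $\xi$, w.h.p.*

$$\sqrt{2/\pi}\;\|\xi\|_\infty-o(1)\le|\xi^{GS}\cdot\xi|\le K_0\|\xi\|_4+o(1).$$

*For $\xi=e_1$, the overlap $|\xi^{GS}\cdot\xi|$ converges to $\sqrt{2/\pi}$.*

Since $\|\xi\|_4^4\le\|\xi\|_\infty^2$, the overlap vanishes if and only if $\|\xi\|_\infty\to0$. This criterion does not depend on $\gamma$. The power-law profiles are partly recovered on the whole interval when $\mu>1/2$, and nowhere on it when $\mu=1/2$.

*Proof.* Let $y_\perp=y-(y\cdot\xi)\xi$, and define

$$F(y)=\max_\sigma y\cdot\xi(\sigma)=\sum_{m\ge2}a_m|u_m\cdot y|,\qquad\Phi(y)=\sqrt{\frac2\pi}\int W\sqrt{W^2(y\cdot\xi)^2+|y_\perp|^2}\,d\rho .$$

We first show that $F-\Phi\to0$ uniformly on $K=\{y+u\xi:\|y\|_{4/3}\le1,\ |u|\le1\}$. Both functions are w.h.p. $O(1)$-Lipschitz. If $\|y\|_{4/3}\le1$, removing its $k$ largest entries leaves squared norm at most $2/\sqrt k$. Hence $K$ has an $\eta$-net of polynomial size for each fixed $\eta$.

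Fix a net point $y$ and condition on $\Lambda$. Then $U^\top y=(y\cdot\xi)w+|y_\perp|e$, with $e$ uniform on the unit sphere of $w^\perp$. Outside an exponentially unlikely event, $e$ is within $\eta$ of $g/\sqrt N$, where $g$ is a standard Gaussian vector independent of $(w,s)$. On the single event $|s-1|\le\eta$, we may replace $w$ by $sw$ with error $O(\eta)$. By Lemma 1, at the cost of a factor $N^3$ in probability, it then suffices to control

$$\sum_{m\ge2}a_m\big|(y\cdot\xi)G_m+|y_\perp|g_m/\sqrt N\big| .$$

Since $\zeta\to\hat\gamma>\lambda_+$, this is an $O(N^{-1/2})$-Lipschitz function of standard Gaussians, with mean $\Phi(y)+o(1)$ uniformly in $y$. Deviations of size $\eta$ are exponentially unlikely. A union bound over the net proves the uniform convergence.

Write $\Phi(y)=\sqrt{2/\pi}\,|y|\,\phi(q^2)$, where $q=y\cdot\xi/|y|$ and

$$\phi(u)=\int W\sqrt{1+u(W^2-1)}\,d\rho .$$

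The function $\phi$ is strictly concave. The sum rule (1) gives $\phi(1)=1$ and $\phi'(1)=\frac12\int(W^2-1)\,d\rho=0$. Hence $\phi$ is strictly increasing on $[0,1]$, however weak the signal is.

By duality, $\max_\sigma\|\xi(\sigma)\|_4=\max_{\|y\|_{4/3}\le1}F(y)$, and some maximizer $y$ satisfies $F(y)=y\cdot\xi^{GS}$. Changing both signs if necessary, assume $q\ge0$. Comparison with the best coordinate vector gives

$$|y|\,\phi(q^2)\ge\phi(\|\xi\|_\infty^2)-o(1).$$

As $|y|\le1$, it follows that $q\ge\|\xi\|_\infty-o(1)$ and $|y|\ge\phi(0)-o(1)$. Hölder's inequality gives $q\le\|\xi\|_4/|y|$.

Finally, $u\,\xi^{GS}\cdot\xi\le F(y+u\xi)-F(y)$ for $|u|\le1$. The function $\Phi$ has bounded second derivatives away from the origin, because $W$ is bounded above and below. Letting $N\to\infty$ and then $u\to0$ from both sides, we obtain

$$\xi^{GS}\cdot\xi=\sqrt{\frac2\pi}\;q\int\frac{W^3\,d\rho}{\sqrt{1+q^2(W^2-1)}}+o(1).$$

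The integral is bounded, and equals $1$ at $q=1$. It is always at least $1$, by Jensen's inequality for the probability measure $W^2d\rho$, under which $(1+q^2(W^2-1))/W^2$ has mean one. All the claims follow. ∎

For $\xi=e_1$, the relative advantage of the true site over the others in $F$ is $1-\phi(0)$, which is about $\theta^2/(8r)$ for small $\theta$. Such a small gap is easily masked at sizes like $N=80$. This may explain the crossing observed in [1].

## Conclusions

Once a common level is subtracted from its variances, the eigenvector pool of Monasson and Villamaina is an optimal way to consult a black-box prior, in the three regimes studied here. No annealing schedule or adaptive iteration improves its exponent. For their localized prior, the exact ground state does better than the simulations suggested: it retains a positive overlap for every $\gamma$ between $1$ and $\gamma_c$.

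The lower bounds do not apply to algorithms that exploit an explicit description of the prior, such as sparsity. At extensive entropy we have proved the matching upper bound only for random priors, and we do not know whether they are the worst case. Theorem 3 concerns the ground state and leaves open the time that simulated annealing needs to reach it.

## Appendix: Gaussian comparison and limits of the rate

**Proof of Lemma 1.** We use the angular Gaussian envelope of the Bingham law (3), known from rejection sampling [21]. Put $t(x)=\sum_mx_m^2/v_m$. On the sphere, $p\propto e^{-t/2}$. The direction $G/|G|$ has density

$$q(x)=\prod_mv_m^{-1/2}\;t(x)^{-N/2}$$

and is independent of $t(G)\sim\chi^2_N$. Thus

$$\frac pq=\frac{\psi(t)}{\mathbb E_q\psi(t)},\qquad\psi(t)=(t/N)^{N/2}e^{-(t-N)/2}\le1 .$$

We bound the denominator from below. Under $q$, the variable $1/t$ has the law of $f(e)=\sum_mv_me_m^2$, with $e$ uniform on the sphere. The values of $f-1/N$ on an orthonormal basis sum to zero. For a Haar-distributed basis, the first two values therefore have a nonpositive product with probability at least $1/N$. In that case $f$ equals $1/N$ somewhere on the great circle through the first two vectors.

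On this circle $f$ is a $1$-Lipschitz function of the angle, and a uniform point of the random circle is uniform on the sphere. Hence

$$\mathbb P\big(|f(e)-1/N|\le N^{-3/2}\big)\ge N^{-5/2}/\pi .$$

On this event $|t-N|\le2\sqrt N$, so $\log\psi(t)\ge-2$ for $N\ge16$. We conclude that $p\le N^3\psi q\le N^3q$ for large $N$.

Set $s=\sqrt{\chi/t(w)}$, with $\chi\sim\chi^2_N$ independent. If $w$ had density $q$, then $sw$ would have the law of $G$. This proves the comparison inequality. The bound $p\le N^3\psi q$ also gives $t(w)/N\to1$, so $s\to1$.

The decreasing function $z\mapsto(N\beta)^{-1}\sum_m(z-\lambda_m)^{-1}$ converges to $\beta^{-1}\int(z-\lambda)^{-1}d\rho$ for $z>\lim\lambda_1$. The latter function equals $1-\omega$ at $\hat\gamma$. If $\gamma<\gamma_c$, it crosses $1$ at $\hat\gamma>\lambda_+$. If $\gamma\ge\gamma_c$, it is less than $1$ to the right of $\hat\gamma=\lim\lambda_1$. In both cases $\zeta\to\hat\gamma$, and the empirical law of the $Nv_m$ converges as stated. These numbers have mean one and are at least $1/(\beta\zeta)$, so their logarithms are uniformly integrable.

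Finally, $p(w)\ge q(w)/N$ with probability at least $1-1/N$. Together with $p\le N^3q$ and $t(w)/N\to1$, this gives

$$\frac1N\log p(w)=-\frac1{2N}\sum_m\log(Nv_m)+o(1)\to I .\qquad∎$$

**Proof of Lemma 2(i).** Let

$$D_N(d)=\frac1N\sum_m\min(Nv_m,d),\qquad D(d)=\int\min(W^2,d)\,d\rho .$$

Then $D_N(N\delta)=1-B$, and $D_N(d)\to D(d)$ for fixed $d$ by Lemma 1.

*Extensive regime.* The function $D$ is strictly increasing wherever it is below $1-\omega$. Hence $N\delta(B_H)$ converges to the level $d$ in (4). Uniform integrability gives $\ell(H)/N\to R(h)$.

*Subcritical regime.* Here $Nv_1\to W^2(\lambda_+)=1/\kappa$, and $D(d)<1$ for $d<1/\kappa$. Since $B_H\to0$ and $\delta\le v_1$, we get $N\delta(B_H)\to1/\kappa$. By (8), $\ell(H)\sim\kappa NB_H/2\sim\kappa H$.

*Critical regime.* Fix $0<a'<a$ and put $\tau=N^{-2/3+a'}$. We use two published estimates, which hold w.h.p.:

$$|\lambda_1-\lambda_+|\le\tau/2,\qquad\sup_u\big|\#\{m:\lambda_m\le u\}-N\rho((-\infty,u])\big|\le N^{a'}. \tag{15}$$

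The first is [6, Theorem 2.3]. The second is eigenvalue rigidity for $\gamma=1$ [22], and it carries over because $\hat C$ differs from such a matrix by rank at most two.

By (15), the empirical mean of a monotone function with values in $[0,d]$ is within $dN^{a'-1}$ of its $\rho$-mean. The square-root edge of $\rho$ then gives, for some $c>0$,

$$\frac1{N\beta}\sum_m\frac1{\lambda_++\tau-\lambda_m}\le1-c\sqrt\tau+O(N^{a'-1}/\tau)<1 .$$

Thus $|\zeta-\lambda_+|\le\tau$.

Let $1\le d\le d_*=N^{2/3-a}$. For $|z-\lambda_+|\le\tau$, the $z$-derivative of $\int\min\{d,1/(\beta(z-\lambda)_+)\}\,d\rho$ is $O(\sqrt d)$. Therefore, uniformly in this range of $d$,

$$D_N(d)-D(d)=O\big(dN^{a'-1}+\tau\sqrt d\big)=o(d^{-1/2}).$$

At distance $u$ below the edge, the density of $\rho$ is asymptotic to $\sqrt u/(\pi r^{3/4}\gamma_c^2)$, and $W^2=\sqrt r\,\gamma_c/u$. Integration gives

$$1-D(d)=\int(W^2-d)_+\,d\rho\sim\frac4{3\pi\sqrt{\gamma_cd}}\qquad(d\to\infty).$$

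Put $B_*=1-D_N(d_*)$. It is of order $N^{-1/3+a/2}$, so $B_*=O(N^{-a/2}B_H)$. Uniformly for $B_*\le B\le B_H$,

$$R_N'(B)=\frac1{2\delta}\sim\frac{9\pi^2\gamma_c}{32}\,NB^2 .$$

By (8), $R_N(B_*)=O(NB_*^3)$ is negligible. Hence $\ell(H)\sim\frac{3\pi^2\gamma_c}{32}NB_H^3\sim\mathcal E$. We also record that $v_1\le B_*+d_*/N=O(N^{-a/2}B_H)$. ∎

**Proof of Lemma 2(ii).** Put $g_m=sw_m/\sqrt{v_m}$. Then

$$S_B(sw)-B=\sum_m(v_m-\delta)_+(g_m^2-1)=(s^2-1)-\sum_m\min(v_m,\delta)(g_m^2-1).$$

By Lemma 1, the tails of either sum may be computed for independent standard Gaussians $g_m$, at the cost of a factor $N^3$.

In the subcritical and critical regimes, use the first sum. Its coefficients are at most $v_1$ and add up to at most $2B_H$. Bernstein's inequality bounds the probability of a deviation $\eta B_H$ by $2\exp(-c_\eta B_H/v_1)$, with $c_\eta>0$. By the proof of (i), $B_H/v_1\gg\log N$.

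In the extensive regime, use the second sum and $s\to1$. Admissibility and (8) give $\delta=O(1/N)$, so the deviation probability is exponentially small in $N$.

In every case the bound is smaller than any power of $N$, and a union bound over the list completes the proof. ∎
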